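Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Adaptive gradient descent under the Polyak–Łojasiewicz condition: a short proof for relative gradient errors

**Abstract.** We give a short proof of the theorem of Puchinin and Stonyakin on gradient descent that tunes both the smoothness constant $L$ and the relative gradient error $\alpha$. One rejected trial already damps the step enough for every admissible error, so the running estimate of $\alpha$ never has to be compared with its true value. The iteration count and the trajectory bound then follow from one two-sided inequality for the step length. The proof also gives better constants and covers oracles whose accuracy cannot be adjusted.

## 1. Introduction

Gradient methods are a standard tool for large optimization problems, many of which are not convex. Their linear convergence does not require convexity: for a smooth objective, the Polyak–Łojasiewicz (PL) condition is enough [1].

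In applications the gradient is often approximate, and neither its error nor the smoothness constant is known. A natural response is to estimate both by backtracking. Kuruzov, Stonyakin and Alkousa [2] did this for absolute errors, and Puchinin and Stonyakin [3] did it for relative errors. The main result of [3], its Theorem 2, bounds the number of iterations of a fully adaptive method and the distance from its output to the starting point.

These analyses guarantee acceptance of a step once *both* estimates have reached their true values. One must then bound how far either estimate overshoots while the other catches up. This case analysis is given in [2, Section 4], and [3] states the corresponding bounds for relative errors. Vasin, Tyurin and Gasnikov [4] recently analysed a related method, also by waiting until all its estimates are large enough. For the trajectory, [3] substitutes the convergence rate into a bound on each step and estimates a geometric series.

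The present paper proves the theorem of [3] for the same algorithm, without the case analysis and without the series. The main observation is that, after the first rejection in an iteration, the step carries a damping factor of at most $2/3$. This suffices for every relative error up to $1/2$. The smoothness estimate therefore stays at most $2L$, as in ordinary backtracking. The other estimate is controlled by a product that rejections leave unchanged.

The remaining tools are known. Sufficient-decrease tests go back to Armijo [5]; see [6] for their use with inexact gradients. Bounding a step by the decrease of $\sqrt{f-f^*}$ is Łojasiewicz's argument. It was adapted to descent methods in [7] and used under the PL condition in [8, 9]. We prove what we need from these ideas directly.

## 2. Problem statement and basic notions

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ that attains its least value $f^*$. Norms are Euclidean. Throughout, $f$ has the following two properties.

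**Definition 1.** The function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

Integration along a segment then gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{1}$$

**Definition 2.** The function $f$ satisfies the *PL condition* with constant $\mu>0$ if

$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-f^*)\qquad\text{for all }x. \tag{2}$$

Write $p=\nabla f(x)$. An inexact gradient $g$ at $x$ has *accuracy* $e\in[0,\frac12]$ if $\|g-p\|\le e\|p\|$. Such a vector satisfies the elementary inequalities

$$\|g\|\ge(1-e)\|p\|,\qquad \langle p,g\rangle\ge\frac{\|g\|^2}{1+e}. \tag{3}$$

The first is the triangle inequality. For the second, square the outer terms of

$$\|2g-(1+e)p\|\le 2\|g-p\|+(1-e)\|p\|\le(1+e)\|p\|.$$

From (2) and the first inequality in (3) we obtain a stopping rule:

$$\|g\|^2\le2\varepsilon(1-e)^2\quad\Longrightarrow\quad f(x)-f^*\le\varepsilon/\mu. \tag{4}$$

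For iterates $x^k$ put $\Delta_k=f(x^k)-f^*$. We take $0<\varepsilon<\mu\Delta_0$, since otherwise $x^0$ already has the required precision.

The error level of the problem is $\alpha\in[0,\frac12)$. As in [3], the initial estimates $L_0$ and $\alpha_0$ satisfy $L_0\le L$ and $\alpha_0\le\alpha$. This can always be arranged by enlarging $L$ and $\alpha$.

## 3. Gradient descent with an adaptive step-size policy

Both algorithms of [3] are built from one operation. A *trial* at $x$, with parameters $M>0$ and $a\in[0,\frac12)$, takes an inexact gradient $g$ and forms

$$x^+=x-\frac{\theta(a)}{M}\,g,\qquad \theta(a)=\frac{1-2a}{1-a}=1-\frac a{1-a}.$$

The damping factor $\theta$ is positive and decreasing. The trial is *accepted* if

$$f(x^+)\le f(x)+\langle g,x^+-x\rangle+\frac M2\|x^+-x\|^2+\frac a{1-a}\|g\|\,\|x^+-x\|.$$

Let $s=\|x^+-x\|$, so that $Ms=\theta(a)\|g\|$. The two terms containing $g$ add up to $-Ms^2$. Thus the test says exactly that

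$$f(x)-f(x^+)\ge\frac M2s^2. \tag{5}$$

**When a trial is accepted.** Let $g$ have accuracy $e$, and let $(1+e)\theta(a)\le1$. Then (3) gives $\langle\nabla f(x),x-x^+\rangle\ge Ms^2$, and (1) gives $f(x)-f(x^+)\ge(M-L/2)s^2$. Hence

$$M\ge L\ \text{ and }\ (1+e)\theta(a)\le1\quad\Longrightarrow\quad\text{the trial is accepted.} \tag{6}$$

**What accepted trials give.** Fix $\bar\alpha\in[0,\frac12)$. Suppose that every step from $x^k$ to $x^{k+1}$ is an accepted trial with

$$M\le2L,\qquad a\le\bar\alpha,\qquad e\le\bar\alpha. \tag{7}$$

Put

$$\xi=(1-2\bar\alpha)^2,\qquad s_k=\|x^{k+1}-x^k\|,\qquad R_k=\sqrt{8\Delta_k/(\mu\xi)}.$$

By (3) and (2),

$$Ms_k=\theta(a)\|g\|\ge\theta(\bar\alpha)(1-\bar\alpha)\|\nabla f(x^k)\|\ge\sqrt{2\mu\xi\Delta_k}=\frac{\mu\xi}{2}R_k. \tag{8}$$

By (5) and (8),

$$2R_k(R_k-R_{k+1})\ge R_k^2-R_{k+1}^2\ge\frac{4Ms_k^2}{\mu\xi}\ge2R_ks_k.$$

These two lines give

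$$\boxed{\ \frac{\mu\xi}{4L}\,R_k\ \le\ s_k\ \le\ R_k-R_{k+1}.\ } \tag{9}$$

If $R_k=0$, then (5) forces $s_k=R_{k+1}=0$, so (9) still holds.

The outer terms of (9) show that $R_{k+1}\le\exp\bigl(-\frac{\mu\xi}{4L}\bigr)R_k$, and the right inequality telescopes. Therefore, for every $N$,

$$\Delta_N\le\exp\Bigl(-\frac{\mu\xi N}{2L}\Bigr)\Delta_0,\qquad \|x^N-x^0\|\le\sum_{k<N}s_k\le R_0. \tag{10}$$

To put this in the form used in [3], let $\mu\le L_{\min}\le L$ and $L_{\max}\ge2L$. Since $\sqrt{\mu\xi L_{\min}}\le L_{\max}$, the bounds (10) imply

$$\Delta_N\le\frac\varepsilon\mu\quad\text{whenever}\quad N\ge\frac{L_{\max}}{\mu\xi}\log\frac{\mu\Delta_0}{\varepsilon}, \tag{11}$$

$$\|x^N-x^0\|\le\frac{L_{\max}}{\sqrt{\mu\xi L_{\min}}}\,R_0=\frac{2L_{\max}}{\mu\xi}\sqrt{\frac{2\Delta_0}{L_{\min}}}\quad\text{for all }N. \tag{12}$$

It remains to check (7) for each algorithm. The main theorem, in Section 3.2, does not depend on Section 3.1.

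### 3.1. The algorithm that tunes the smoothness parameter

> **Algorithm 1** [3]. Input: $x^0$, $L_0\ge L_{\min}\ge\mu$, and the accuracy $\alpha$ of the gradients. For $k=0,1,\dots$, until stopped:
>
> 1. Set $M=\max\{L_k/2,L_{\min}\}$.
> 2. Make the trial $(M,\alpha)$ at $x^k$. If it is rejected, double $M$ and repeat this step.
> 3. Set $x^{k+1}=x^+$ and $L_{k+1}=M$.

Here $(1+\alpha)\theta(\alpha)=1-2\alpha^2/(1-\alpha)\le1$. By (6), only values $M<L$ are doubled, so every iteration terminates and $L_k\le2L$ by induction. Thus (7) holds with $\bar\alpha=\alpha$. Now (4), (11) and (12) give the following result.

**Theorem 1** ([3, Theorem 1]). *Let $f$ be $L$-smooth and satisfy (2). Put $L_{\max}=2L$ and $\xi=(1-2\alpha)^2$. Stop Algorithm 1 after*

$$N_*=\Bigl\lceil\frac{L_{\max}}{\mu\xi}\log\frac{\mu\Delta_0}{\varepsilon}\Bigr\rceil$$

*iterations, or at an earlier iterate whose inexact gradient satisfies $\|g\|^2\le2\varepsilon(1-\alpha)^2$. In either case the output $\hat x$ satisfies*

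$$f(\hat x)-f^*\le\frac\varepsilon\mu,\qquad\|\hat x-x^0\|\le\frac{2L_{\max}}{\mu\xi}\sqrt{\frac{2\Delta_0}{L_{\min}}}.$$

### 3.2. The algorithm that tunes the smoothness parameter and the relative error

> **Algorithm 2** [3]. Input: $x^0$, $L_0\ge L_{\min}\ge\mu$, and $0\le\alpha_{\min}\le\alpha_0<\frac12$. Put $\beta_{\max}=\frac12-\alpha_{\min}$ and $\beta_0=\frac12-\alpha_0$. For $k=0,1,\dots$, until stopped:
>
> 1. Set $M=\max\{L_k/2,L_{\min}\}$ and $b=\min\{2\beta_k,\beta_{\max}\}$.
> 2. Make the trial $(M,a)$ at $x^k$ with $a=\frac12-b$. If it is rejected, double $M$, halve $b$ and repeat this step.
> 3. Set $x^{k+1}=x^+$, $L_{k+1}=M$, $\beta_{k+1}=b$ and $\alpha_{k+1}=a$.

The theorem of [3] is stated under the following assumption.

**Assumption 1.** The gradient used in a trial has accuracy $a$, the current estimate of the error.

We treat at the same time a *fixed oracle*, whose gradients all have accuracy $\alpha$. The induction below uses only $e\le\frac12$, which holds in both cases. We claim that every iteration terminates and that

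$$L_k\le2L,\qquad L_k\beta_k\ge L_{\min}\beta_0. \tag{13}$$

Both inequalities hold for $k=0$. Suppose that they hold for some $k$.

*The first inequality.* The first trial of iteration $k$ has $M=\max\{L_k/2,L_{\min}\}\le L$. In every later trial $b$ has been halved, so $b\le\frac14$ and $a\ge\frac14$. Consequently

$$(1+e)\theta(a)\le\tfrac32\,\theta\bigl(\tfrac14\bigr)=\tfrac32\cdot\tfrac23=1.$$

By (6), such a trial can be rejected only if $M<L$. Thus only values $M\le L$ are ever doubled, and the iteration terminates with $L_{k+1}\le2L$.

*The second inequality.* A rejection does not change the product $Mb$, so it suffices to look at the first trial. If $b=2\beta_k$ there, then $Mb\ge L_k\beta_k$. If $b=\beta_{\max}$, then $Mb\ge L_{\min}\beta_0$. This proves (13).

Since $L_{\min}\le L$ and $\alpha_{\min}\le\alpha$, the constants of [3] are

$$L_{\max}=2L\,\frac{\frac12-\alpha_{\min}}{\frac12-\alpha},\qquad \alpha_{\max}=\frac12-\Bigl(\frac12-\alpha\Bigr)\frac{L_{\min}}{2L},\qquad\xi_{\max}=(1-2\alpha_{\max})^2. \tag{14}$$

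In particular, $L_{\max}\ge2L$ and $\alpha\le\alpha_{\max}<\frac12$. From (13) and $\beta_0\ge\frac12-\alpha$ we get

$$\alpha_{k+1}=\frac12-\beta_{k+1}\le\frac12-\frac{\beta_0L_{\min}}{2L}\le\alpha_{\max}.$$

So (7) holds with $\bar\alpha=\alpha_{\max}$ for either oracle. Applying (4) and (10)–(12) completes the proof of the main result.

**Theorem 2.** *Let $f$ be $L$-smooth and satisfy (2), let Assumption 1 hold, and define the constants by (14). Stop Algorithm 2 in either of two ways:*

1. *after*
$$N_{**}=\Bigl\lceil\frac{L_{\max}}{\mu\xi_{\max}}\log\frac{\mu(f(x^0)-f^*)}{\varepsilon}\Bigr\rceil$$
*iterations, with output $\hat x=x^{N_{**}}$;*
2. *at an iterate $\hat x=x^N$, $N<N_{**}$, whose inexact gradient satisfies $\|g\|^2\le2\varepsilon(1-\alpha_{N+1})^2$.*

*Then*

$$f(\hat x)-f^*\le\frac\varepsilon\mu,\qquad\|\hat x-x^0\|\le\frac{2L_{\max}}{\mu\xi_{\max}}\sqrt{\frac2{L_{\min}}\bigl(f(x^0)-f^*\bigr)}.$$

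*Moreover, $L_{\max}$ may be replaced by $2L$, and the length of the whole trajectory is at most $\sqrt{8(f(x^0)-f^*)/(\mu\xi_{\max})}$. All these statements also hold for a fixed oracle of accuracy $\alpha$, with $\alpha$ in place of $\alpha_{N+1}$ in the stopping rule.*

**Remark 1.** The part before "Moreover" is [3, Theorem 2]. The bound on the length is smaller than the distance bound stated there by the factor $L_{\max}/\sqrt{\mu\xi_{\max}L_{\min}}\ge2$. A version for a fixed oracle, with different constants, is indicated in [3, Remark 7].

**Remark 2.** The per-step estimate of [3] also follows. Under Assumption 1, use (8) at step $k$ with $\bar\alpha=\alpha_{k+1}$ and substitute it into (5). This gives

$$\Delta_{k+1}\le\Bigl(1-\frac{\mu(1-2\alpha_{k+1})^2}{L_{k+1}}\Bigr)\Delta_k.$$

**Remark 3.** If iteration $k$ makes $t_k$ trials, then $L_{k+1}\ge2^{t_k-2}L_k$. By (13), the first $N$ iterations make at most $2N+\log_2(2L/L_0)$ trials, whatever the value of $\alpha$.

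## 4. Conclusion

The fully adaptive method of [3] can be analysed as backtracking on the smoothness constant alone. In [2–4], termination of the search is deduced from all the estimates reaching their true values. Here the first rejection supplies all the damping that the gradient error requires, which gives (13) by a short induction. Inequality (9) then yields the convergence rate and the trajectory bound together, with constants at least as good as those of [3].
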